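# A Short Proof of 1/2-Integrality for the Carr–Parekh General Factor Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carr and Parekh gave a linear relaxation of the general factor problem with gaps of length at most one. They showed that its extreme points are 1/2-integral, with the non-integral edges forming vertex-disjoint cycles. We give a short, self-contained proof for arbitrary integer edge capacities. We state explicitly one assumption that the original leaves tacit, namely that the lower and upper degree bounds are not themselves inadmissible degrees. It costs no generality for the factor problem, and the theorem is false without it.

## 1 Introduction

In the *general factor problem*, each vertex $v$ of a graph comes with a set $A_v$ of admissible degrees, and one looks for a subgraph, possibly of optimal weight, in which every degree is admissible. We consider only the case in which all gaps have length at most one, meaning that $A_v$ never misses two consecutive integers between its least and greatest elements. Lovász [10] developed the structure theory of this case, and Cornuéjols [5] showed that feasibility can be decided in polynomial time. Polynomial-time algorithms for integer weights are due to Dudycz and Paluch [6] and Kobayashi [7], and Shao and Xu [11] recently gave a strongly polynomial one.

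On the polyhedral side, Carr and Parekh [3] introduced a relaxation $\mathcal{GF}$ that may have exponentially many inequalities at each vertex. Their main result [3, Theorem 4] extends Balinski's theorem on fractional matchings [2]: the extreme points of $\mathcal{GF}$ are 1/2-integral, and their non-integral edges form vertex-disjoint cycles. (See also the journal article [4]. Our numbering and comparisons are based on the report [3] alone.) Their proof begins with two lemmas on redundancy among tight inequalities. It then takes a minimal counterexample, divides the edges into consistent and inconsistent ones, and uses this division to define a parity on walks. It excludes certain walks and paths by augmenting along them, and ends with a case analysis of the components.

Our contribution is a simpler proof, which rests on two observations. First, within the edge capacities, equality in *any one* inequality at a vertex implies *all* the inequalities at that vertex. We therefore never need to know which inequalities can be tight together. Second, once a count has shown that the non-integral edges form cycles, the deviations of their fractional parts from 1/2 give a direction in which the point can move both ways. At an extreme point these deviations must vanish. The proof needs no induction, edge classification, walks or analysis of components, and it invokes no outside theorem.

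We assume that the degree bounds $a_v,b_v$ are not inadmissible degrees, as is automatic when $a_v=\min A_v$ and $b_v=\max A_v$. This assumption is not written in [3], but it is needed there too: Section 4 gives a counterexample without it.

Several ingredients come from earlier work. The distance estimates in our Lemma 1 occur, in other notation, in the proofs of Lemmas 2 and 3 of [3]. That report also bounds the number of edges by a rank argument, and observes that a tight vertex cannot meet exactly one non-integral edge [3, Proposition 5]. The geometric idea that pairwise non-adjacent corners of a cube can be cut off independently appears in Lee [9] and, for general polytopes, in Angulo, Ahmed, Dey and Kaibel [1]. Double counting tight constraints against fractional variables is a standard technique; see Lau, Ravi and Singh [8].

### 1.1 Preliminaries

Throughout, $G=(V,E)$ is a finite loopless multigraph, and two parallel edges count as a cycle. The set of edges at a vertex $v$ is $\delta(v)$. For $y\in\mathbb{R}^E$, $S\subseteq E$ and $v\in V$ we write
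$$y(S):=\sum_{e\in S}y_e,\qquad \|y\|_v:=\sum_{e\in\delta(v)}|y_e|.$$
By the triangle inequality, all $y,z\in\mathbb{R}^E$ satisfy
$$|y(\delta(v))-z(\delta(v))|\le \|y-z\|_v. \tag{1}$$

## 2 Setting up the relaxation

An *instance* consists of $G$, an unconstrained vertex $t$, integer capacities $l_e<u_e$ for each edge $e$, and the following data for each vertex $v\ne t$:

- integer degree bounds $a_v\le b_v$, where $a_v=-\infty$ and $b_v=\infty$ are also allowed;
- a possibly empty set $B_v\subseteq\mathbb{Z}$ of inadmissible degrees, no two of which are consecutive.

A *general factor* is an integer vector $x$ with $l\le x\le u$ and $x(\delta(v))\in[a_v,b_v]\setminus B_v$ for all $v\neq t$.

For $U\subseteq E$, let $c^U\in\mathbb{Z}^E$ be the corner of the capacity box that agrees with $u$ on $U$ and with $l$ elsewhere. Let $\mathcal{U}_v:=\{U\subseteq\delta(v)\mid c^U(\delta(v))\in B_v\}$. The relaxation $\mathcal{GF}$ of Carr and Parekh is the polytope given by
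$$a_v\le x(\delta(v))\le b_v\qquad\text{for all } v\ne t, \tag{2}$$
$$\sum_{e\in U}(u_e-x_e)+\sum_{e\in\delta(v)\setminus U}(x_e-l_e)\ge 1\qquad\text{for all } v\ne t,\ U\in\mathcal{U}_v, \tag{3}$$
$$l_e\le x_e\le u_e\qquad\text{for all } e\in E. \tag{4}$$

We call the members of (2) and (3) indexed by $v$ the *inequalities at $v$*. Each has coefficient $\pm1$ on every edge of $\delta(v)$. Under (4), inequality (3) says simply that
$$\|x-c^U\|_v\ge1.$$

## 3 1/2-Integrality

The following lemma lets us work with a single equation per vertex.

**Lemma 1.** *Let $v\ne t$ be a vertex with $a_v<\beta<b_v$ for all $\beta\in B_v$, and let $l\le y\le u$. If $y$ satisfies one of the inequalities at $v$ with equality, then it satisfies all of them.*

*Proof.* If equality holds in (2), then $y(\delta(v))$ is an integer in $[a_v,b_v]\setminus B_v$. It differs by at least 1 from every element of $B_v$, so (1) gives (3).

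Otherwise $\|y-c^U\|_v=1$ for some $U\in\mathcal{U}_v$. Since $a_v+1\le c^U(\delta(v))\le b_v-1$, (1) gives (2). For any other $W\in\mathcal{U}_v$, the distance $\|c^U-c^W\|_v$ is a positive integer. It is not 1, since $c^U(\delta(v))$ and $c^W(\delta(v))$ would then be consecutive elements of $B_v$. Hence
$$\|y-c^W\|_v\ \ge\ \|c^U-c^W\|_v-\|y-c^U\|_v\ \ge\ 2-1=1. \qquad\square$$

**Theorem 2** (Carr and Parekh [3]). *Consider an instance with $a_v,b_v\notin B_v$ for all $v\ne t$. Every extreme point $x$ of $\mathcal{GF}$ is 1/2-integral, and the edges on which $x$ is not integral form vertex-disjoint cycles.*

*Proof.* By (1), the inequalities (3) arising from elements of $B_v$ outside $[a_v,b_v]$ follow from (2) and (4). Deleting these elements leaves $\mathcal{GF}$ unchanged, and Lemma 1 then applies at every $v\neq t$.

Let $F:=\{e\in E\mid x_e\notin\mathbb{Z}\}$. Let $T$ be the set of vertices $v\ne t$ that meet $F$ and at which some inequality is tight for $x$. For each $v\in T$ choose any one tight inequality, and write the resulting equation as
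$$\sum_{e\in\delta(v)}\sigma_{ve}\,x_e=k_v,\qquad\text{with } \sigma_{ve}\in\{-1,1\},\ k_v\in\mathbb{Z}. \tag{5}$$

We claim that $d=0$ is the only solution in $\mathbb{R}^F$ of
$$\sum_{e\in F\cap\delta(v)}\sigma_{ve}\,d_e=0\qquad\text{for all } v\in T. \tag{6}$$
Extend a solution $d$ by zeros to $E$, and consider $x\pm\varepsilon d$ for small $\varepsilon>0$. Both points satisfy (4), because $l_e<x_e<u_e$ on $F$. At a vertex of $T$ they keep the chosen inequality tight, so by Lemma 1 they satisfy all the inequalities there. At any other vertex $v\ne t$, either $d$ vanishes on $\delta(v)$ or all the inequalities at $v$ are strict for $x$. Thus $x\pm\varepsilon d\in\mathcal{GF}$, and $d=0$ because $x$ is extreme.

In particular, (6) has at least as many equations as unknowns, so $|F|\le|T|$. The sum in (5) cannot have exactly one non-integral term, so every vertex of $T$ meets at least two edges of $F$. Therefore
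$$2|T|\ \le\ \sum_{v\in T}|F\cap\delta(v)|\ \le\ 2|F|\ \le\ 2|T|.$$
Equality holds throughout. Hence every vertex of $T$ meets exactly two edges of $F$, and every edge of $F$ has both ends in $T$. So $F$ is a union of vertex-disjoint cycles.

Finally, for $e\in F$ set
$$d_e:=x_e-\lfloor x_e\rfloor-\tfrac12,\qquad\text{so that } |d_e|<\tfrac12 .$$
Let $e,f$ be the two edges of $F$ at a vertex $v\in T$. The number $\sigma_{ve}x_e+\sigma_{vf}x_f$ is an integer by (5), and $(\sigma_{ve}+\sigma_{vf})/2$ is an integer too. Hence $\sigma_{ve}d_e+\sigma_{vf}d_f$ is an integer. Its absolute value is less than 1, so it is 0. Thus $d$ solves (6), and the claim gives $d=0$. That is, $x_e=\lfloor x_e\rfloor+\frac12$ for every $e\in F$. $\square$

## 4 Inadmissible degree bounds

The hypothesis $a_v,b_v\notin B_v$ does not restrict the general factor problem. A bound that lies in $B_v$ can be moved inward by one without changing the set of general factors, and the new bound is not in $B_v$. (If the bounds cross, there is no general factor.) This adjustment can change the relaxation, however, and it cannot be skipped.

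**Proposition 3.** *There is an instance with $a_v\in B_v$ for all $v\neq t$ in which $\mathcal{GF}$ has an extreme point that is not 1/2-integral.*

*Proof.* Take $G=K_4$ with $l=0$ and $u=1$. At each of the three vertices $v\ne t$, let $a_v=1$, $b_v=3$ and $B_v=\{1\}$. The inequalities (3) become $x(\delta(v))\ge 2x_e$ for $e\in\delta(v)$.

Let $x$ be $\frac12$ on the three edges at $t$ and $\frac14$ on the remaining triangle. Then $x\in\mathcal{GF}$, and at each $v\neq t$ the inequalities $x(\delta(v))\ge1$ and $x(\delta(v))\ge2x_{vt}$ are tight. These six equations force the value $\frac12$ on each edge at $t$, and force any two triangle edges to sum to $\frac12$. They therefore determine $x$, which is an extreme point. $\square$

In [3] the hypothesis enters in the last case of the proof of Lemma 3. There a degree at distance less than 1 from an element of $B_v$ is taken to be non-integral, although it may equal that element. When $a_v,b_v\notin B_v$ this possibility is harmless, because the degree bounds are then still slack.

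Only extreme points that attain an inadmissible bound can be exceptions. In an arbitrary instance, suppose that every bound lying in its set $B_v$ is slack at the extreme point $x$. Then $x$ remains extreme when those bounds are replaced by infinite ones, so Theorem 2 applies to it.

## 5 Conclusion

For gaps of length at most one and degree bounds outside $B_v$, the theorem of Carr and Parekh follows from the triangle inequality and one homogeneous linear system. The gap condition is used once, to keep inadmissible corners at distance at least 2 from each other. The system (6) is used twice: counting its equations gives the cycles, and an explicit solution gives the value 1/2. The separation algorithm and compact formulation of [3] are separate results, which we have not revisited.
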